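# Flow Methods for $k$-Additive Convex Games: Approximate Core Separation in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study separation over the core of a $k$-additive convex game, which amounts to minimizing a submodular polynomial of degree $k$. For $k\le3$ this is a minimum cut problem. For $k\ge4$ the game need not be a sum of small convex games, and the known reductions to maximum flow do not apply.

We show that the approximate problem can still be solved in almost-linear time for every fixed $k$. Let $s$ be the number of players plus the number of nonzero Möbius coefficients, and assume that these coefficients are polynomially bounded integers. Given an efficient payment vector $x$, our randomized algorithm uses $s^{1+o(1)}\varepsilon^{-2}$ arithmetic operations. It finds either a violated core inequality or a core allocation $y$ with $|x(S)-y(S)|\le\varepsilon I(S)$ for every coalition $S$. Here $I(S)=v(N)-v(S)-v(N\setminus S)$ is the width of the core in the direction of $S$.

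Under the same assumptions and in the same time, we minimize a submodular polynomial with error at most $\varepsilon$ times the width at a minimizer. This extends the almost-linear-time approximation of undirected minimum $s$–$t$ cuts from degree two to every fixed degree.

## 1 Introduction

A cooperative game $v$ on a set $N$ of $n$ players is $k$-additive if it is a multilinear polynomial of degree at most $k$ in the indicator vector of a coalition. The basic question about a proposed payment vector $x$ is whether it lies in the core and, if not, which coalition objects to it. For a convex game this asks for the minimum of the submodular polynomial $x(S)-v(S)$. Every submodular polynomial without constant term has this form.

Grabisch and Tiwary [13] found a sharp transition among these games. A $k$-additive $(k-1)$-monotone game is an explicit sum of convex games with at most $k$ players each. In contrast, for $k\ge4$ the cone of all $k$-additive convex games has extension complexity at least $1.5^{n-2}$.

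Their lower bound has an algorithmic consequence. The sums of convex games on $r$ players form a cone with an extended formulation of size at most $\binom nr r^22^r$. Hence some $4$-additive convex games are not such sums unless $r=\Omega(n)$. The flow-based algorithms for decomposable submodular functions do not cover these games.

### 1.1 Our approach

We consider two questions.

1. Can the core of an arbitrary $k$-additive convex game be separated in about the time needed to read the game?
2. Can flows be used when the game has no decomposition into small convex pieces?

We answer both positively for approximate separation. Errors are measured by the *synergy*
$$I(S)=v(N)-v(S)-v(N\setminus S).$$
This is the length of the interval of payments that $S$ can receive in the core. For $k=2$ it is the cut function of a graph.

Let $s$ be $n$ plus the number of nonzero Möbius coefficients. We assume that $v$ is promised to be convex, that its coefficients are integers of absolute value $s^{O(1)}$, and that $k$ is fixed or, more generally, $k=s^{o(1)}$. Time counts arithmetic operations, and the algorithms succeed with high probability. Our results are as follows.

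1. **Separation (Theorem 10).** Given $x$ with $x(N)=v(N)$, in time $s^{1+o(1)}\varepsilon^{-2}$ we find either a coalition with $x(S)<v(S)$, or a core allocation $y$ with $|x(S)-y(S)|\le\varepsilon I(S)$ for all $S$. For fixed $k$, the second outcome places $x$ in the core dilated by a factor $1+O(\varepsilon)$ about the Shapley value.

2. **Minimization (Theorem 13).** For any $x$ and $f=x-v$, in the same time we find $S$ with $f(S)\le f(T)+\varepsilon I(T)$ for all $T$. In particular, we obtain a $(1+\varepsilon)$-approximate minimum cut between two terminals for symmetric submodular polynomials.

3. **Fast construction of a small relaxation (Theorem 9).** In time $s^{1+o(1)}$ we select fewer than $4n$ core inequalities. Every efficient vector satisfying them has $x(S)\ge v(S)-s^{o(1)}I(S)$ for all $S$.

Results (1) and (2) follow by using (3) as a preconditioner. We do not obtain an exact algorithm in almost-linear time.

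The difficulty in (3) is that average pairwise interactions do not reveal the synergies. Take two groups of $r$ players. If $S$ has $a$ players of the first group and $b$ of the second, let
$$v(S)=7r^2(a^2+b^2)-(a-b)^4.$$
This game is convex and $4$-additive, and each group has synergy $2r^4$. The second difference for two players in different groups is $12(a-b)^2+2$. So the Shapley or Banzhaf interaction indices between the groups sum to only $O(r^3)$. We therefore learn a suitable graph adaptively, by repeatedly solving cut problems in the game.

### 1.2 Related work

Core membership reduces to maximum flow when the coefficients of non-singletons are nonnegative [7] and when $k=3$ [4]. Živný, Cohen and Jeavons [29] showed that some quartic submodular functions cannot be expressed by cuts, even with auxiliary variables.

Axiotis et al. [3] reduce exact minimization to maximum flow when the function is given as a sum of submodular terms of bounded arity. With the flow algorithm of [6] and the decomposition of [13], this handles $(k-1)$-monotone games exactly in almost-linear time, for fixed $k$ and polynomially bounded data. Our contribution concerns the remaining games.

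For those games, the cutting plane method of Lee, Sidford and Wong [17] is exact and takes time $ns+n^3$ up to logarithmic factors. Subgradient methods [2] use nearly $n/\varepsilon^2$ function evaluations and have error $\varepsilon\max|f|$. Our error is at most three times this and can be polynomially smaller. For graphs, it is the difference between an error proportional to the total edge weight and one proportional to the minimum cut. Sherman [26] and Kelner, Lee, Orecchia and Sidford [14] achieved the latter in almost-linear time. We know of no earlier almost-linear-time algorithm with this guarantee for all submodular polynomials of any degree $k\ge4$.

We borrow several ideas from graph algorithms:

- congestion approximators [26];
- the duality between cuts and hierarchical partitions of a metric [22];
- cut-matching games and their matrix version [15, 1];
- repeated contraction of clusters [12].

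Cut-matching games have been extended to sums of certain submodular hyperedge functions [5]. Some restriction on the function is needed, since a general symmetric submodular function can be a factor $n/4$ away from every cut function [8].

The first half of Lemma 2 is a form of Razborov's bound on submodular complexity measures [24]. Its second half uses Markov's inequality in the manner of Nisan and Szegedy [19].

## 2 Preliminaries

### 2.1 Cooperative games

A *game* is a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. Its *Möbius coefficients* are defined by $v(S)=\sum_{K\subseteq S}m^v(K)$. It is *$k$-additive* if $m^v(K)=0$ for $|K|>k$, and *convex* if it is supermodular. We write $x(S)=\sum_{i\in S}x_i$, and $|x|$ for the Euclidean norm.

#### The core

The *core* is
$$C(v)=\{x: x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\}.$$
An order $\sigma$ of the players defines the *marginal vector* $x^\sigma$, which pays each $m^v(K)$ to the last member of $K$. The *Shapley value* $\phi$ is the average of all marginal vectors, so $\phi_i=\sum_{K\ni i}m^v(K)/|K|$.

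We use the following classical facts about convex games [10, 25]. The core is the convex hull of the marginal vectors. For $z\in\mathbb R^N$, the minimum of $\langle z,y\rangle$ over the core is attained at the marginal vector of a decreasing order of $z$. That vector pays exactly $v(S_\lambda)$ to every *level set* $S_\lambda=\{i:z_i>\lambda\}$. Thus
$$g(z):=\max_{y\in C(v)}\langle\phi-y,z\rangle=\int_{\mathbb R}\bigl(\phi(S_\lambda)-v(S_\lambda)\bigr)\,d\lambda .\tag{1}$$

The synergy $I$ is nonnegative, symmetric and submodular. Its base polytope is
$$D:=C(v)-C(v)=\{w:|w(S)|\le I(S)\text{ for all }S\},$$
with support function
$$\|z\|:=\max_{w\in D}\langle w,z\rangle=\int_{\mathbb R}I(S_\lambda)\,d\lambda .\tag{2}$$
This is a seminorm that vanishes on constant vectors, and $\|1_S\|=I(S)$. The function $g$ is sublinear, and $0\le g(z)\le\|z\|$.

Put $\pi_i=I(\{i\})$. Then $I(S)\le\pi(S)$. Note also that $I(S)$ is the sum of $m^v(K)$ over the sets $K$ meeting both $S$ and $N\setminus S$.

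#### The multilinear extension

The multilinear extension [20] is $V(p)=\sum_Km^v(K)\prod_{i\in K}p_i$. For $i\ne j$ put $q_{ij}=\partial_i\partial_jV$. Convexity of $v$ says that $q_{ij}\ge0$ on $[0,1]^N$.

### 2.2 Graphs and computation

**Standing assumptions.** The game $v$ is convex and $k$-additive, and is given by the list of its nonzero coefficients. The number $s\ge\max(k,3)$ bounds $n$ plus the length of this list. The coefficients with $|K|\ge2$ are integers whose absolute values sum to $s^{O(1)}$. Accuracy parameters lie in $(0,1]$.

Real arithmetic has unit cost, and *with high probability* means with probability at least $1-s^{-c}$ for any prescribed constant $c$. The notation $\tilde O$ hides fixed powers of $k\log s$. For example, a marginal vector is computed in time $\tilde O(s)$. We set
$$\Lambda=\exp\sqrt{\log s\cdot\log(k\log s)}.$$
Then $\tilde O(1)\le\Lambda^{O(1)}$, and $\Lambda=s^{o(1)}$ whenever $k=s^{o(1)}$.

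Graphs have vertex set $N$ and nonnegative edge weights. We write $G(S)$ for the weight of the cut $(S,N\setminus S)$ and $L(G)$ for the Laplacian. An inequality such as $G\le cI$ is meant for all $S$. The *graph of a flow* gives each edge the absolute value of its flow as weight. The *depth* of a laminar family is the largest number of its sets containing one player.

We use the following theorem about graphs.

**Theorem 1** (Räcke, Shah and Täubig [23]; Peng [21]; see also [18]). *Let $G$ have $\tilde O(s)$ edges and integer weights at most $s^{O(1)}$. In time $\tilde O(s)$ one can compute, with high probability, a laminar family $\mathcal T$ of depth $\tilde O(1)$, containing $N$ and all singletons, such that for every $w\in\mathbb R^N$*
$$|w(A)|\le G(A)\ \text{ for all }A\in\mathcal T\quad\Longrightarrow\quad|w(S)|\le\tilde O(1)\,G(S)\ \text{ for all }S .$$

For a disconnected graph one treats each component separately. We also use two standard facts.

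- **Markov's inequality.** If a polynomial of degree at most $k$ maps $[0,1]$ into an interval of length $c$, then its derivative is at most $k^2c$ in absolute value on $[0,1]$.
- **Multiplicative weights** [11]. Suppose that $O(n)$ experts receive gains in $[-1,1]$ in each round. One can choose a distribution on the experts before each round so that, after $O(\delta^{-2}\log s)$ rounds, no expert's average gain exceeds the average expected gain by more than $\delta$.

## 3 Cuts and flows in a $k$-additive convex game

### 3.1 Two consequences of bounded degree

For a coalition $S$ define
$$J_S(A)=v(A)-v(A\cap S)-v(A\setminus S).$$
By convexity, $J_S$ is nondecreasing in $A$. Hence $0\le J_S\le J_S(N)=I(S)$.

The partition *generated* by a list of coalitions puts two players in the same part when no coalition in the list separates them.

**Lemma 2.** *If $\mathcal P$ is generated by $S_1,\dots,S_r$, then $\sum_{A\in\mathcal P}I(A)\le2k^2\sum_jI(S_j)$.*

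*Proof.* For a coalition $S$, consider the convex game $v^S(A)=v(A\cap S)+v(A\cup S)-v(S)$. It satisfies $v^S(N)=v(N)$ and
$$v^S(A)-v(A)=J_S(A\cup S)-J_S(A)\in[0,I(S)].$$
So passing from $v$ to $v^S$ increases no synergy. It also makes the synergy of $S$ zero.

Apply this operation for $S_1,\dots,S_r$ in turn, and put $c=\sum_jI(S_j)$. The resulting convex game $v'$ satisfies $0\le v'-v\le c$, and all $S_j$ have synergy zero in $v'$. Coalitions of synergy zero are closed under complements and unions. Therefore every union $B$ of parts of $\mathcal P$ has synergy zero in $v'$, which gives $I(B)\le2c$.

Now let $B_t$ contain each part independently with probability $t$. Then $\mathbb E\,I(B_t)$ is a polynomial in $t$ of degree at most $k$, with values in $[0,2c]$ on $[0,1]$. Its derivative at $0$ is $\sum_{A\in\mathcal P}I(A)$. Markov's inequality finishes the proof. ∎

**Lemma 3.** *For all $p\in[0,1]^N$ and all $S$, we have $\sum_{i\in S,\,j\notin S}q_{ij}(p)\le8k^4I(S)$.*

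*Proof.* Extend $J_S$ multilinearly. It takes values in $[0,I(S)]$ on the cube, and $\partial_i\partial_jJ_S=q_{ij}$ for $i\in S$, $j\notin S$.

Fix $a,b\in\{0,1\}$. Let $R(t,u)$ be the value of $J_S$ at the point with coordinates $p_i+t(a-p_i)$ on $S$ and $p_j+u(b-p_j)$ outside $S$. This point lies in the cube for $t,u\in[0,1]$. Two applications of Markov's inequality give $|\partial_t\partial_uR(0,0)|\le2k^4I(S)$.

All terms of this derivative have the same sign, so
$$\sum_{i\in S,\,j\notin S}q_{ij}(p)\,|a-p_i|\,|b-p_j|\le2k^4I(S).$$
Sum over the four choices of $(a,b)$. ∎

### 3.2 Marginal vectors as flows

**Lemma 4.** *Given an order $\sigma$, in time $\tilde O(s)$ one can compute a flow with net inflow $x^\sigma-\phi$ whose graph $G$ satisfies $G\le4k^4\lceil\log_2n\rceil\,I$. The flow uses only pairs contained in a set $K$ with $m^v(K)\ne0$.*

*Proof.* To an ordered partition of $N$ we associate a vector $y$. If $i$ lies in the block $B$ and $Z$ is the union of the earlier blocks, put
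$$y_i=\int_0^1\partial_iV(1_Z+t1_B)\,dt .$$
The partition with one block gives $\phi$. The partition into singletons, ordered by $\sigma$, gives $x^\sigma$.

Suppose we split $B$ into $B'$ followed by $B''$. For $i\in B'$ and $j\in B''$ define
$$G_{ij}=\iint_{0\le u\le t\le1}q_{ij}(1_Z+t1_{B'}+u1_{B''})\,du\,dt\ \ge0 .\tag{3}$$
Integrating first in $u$ shows that the split decreases $y_i$ by $\sum_{j\in B''}G_{ij}$. Integrating first in $t$ shows that it increases $y_j$ by $\sum_{i\in B'}G_{ij}$. The other entries do not change. So the split sends $G_{ij}$ units from $i$ to $j$.

Start with one block and halve all blocks along $\sigma$, for $\lceil\log_2n\rceil$ stages. The total flow has net inflow $x^\sigma-\phi$.

To bound its cuts, fix a stage. Each block $B$ carries the $k$-additive convex game $v_B(A)=v(Z\cup A)-v(Z)$. Let $I_B$ be its synergy. By Lemma 3, splitting $B$ contributes at most $4k^4I_B(S\cap B)$ to $G(S)$. Convexity gives $\sum_Bv_B(A\cap B)\ge v(A)$ for all $A$, with equality for $A=N$. Hence $\sum_BI_B(S\cap B)\le I(S)$, which proves the bound.

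Each pair $i,j$ is split once. A set $K\supseteq\{i,j\}$ contributes to (3) only if $K\subseteq Z\cup B$, and then it contributes $m^v(K)/(|K\cap B''|\,|K\cap B|)$. This gives the running time. ∎

A player with $\pi_i=0$ has a constant marginal contribution and affects no synergy. In Lemmas 5 and 6 we assume that such players have been removed, so that $\pi_i\ge1$ for all $i$.

The next lemma finds a cut between two sets of players, together with a graph certifying that the cut is nearly cheapest up to a factor $\tilde O(1)$. Its additive error involves only the players outside the two sets.

**Lemma 5.** *Let $N$ be the disjoint union of $X$, $Y$ and $F$. In time $\tilde O(s\delta^{-2})$ one can compute a set $S$ with $X\subseteq S\subseteq N\setminus Y$ and a graph $M$ with $\tilde O(s)$ edges, all between $X$ and $Y$, such that*
$$M\le\tilde O(1)\,I\qquad\text{and}\qquad I(S)\le M(X)+\delta\,\pi(F).$$

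*Proof.* We construct vectors $z^1,\dots,z^\tau\in[0,1]^N$, where $\tau=\lceil\delta^{-2}\rceil$. They equal $1$ on $X$ and $0$ on $Y$, and $z^1=1_X$.

Given $z^t$, let $w^t$ be a difference of two marginal vectors with $\langle w^t,z^t\rangle=\|z^t\|$. For $i\in F$, let $z_i^{t+1}$ be the point of $[0,1]$ nearest to $z_i^t-\delta w_i^t/\pi_i$. Since $|w_i^t|\le\pi_i$, the usual bound for projected gradient steps [28] gives, for $c\in\{0,1\}$,
$$\sum_tw_i^t(z_i^t-c)\le\frac{\pi_i}{2\delta}+\frac{\delta\tau\pi_i}2\le\delta\tau\pi_i .$$
With $w$ the average of the $w^t$, we obtain
$$\frac1\tau\sum_t\|z^t\|\le w(X)+\sum_{i\in F}\min(0,w_i)+\delta\pi(F).\tag{4}$$
Let $S$ have the least synergy among the level sets $S_\lambda$, $0\le\lambda<1$, of all the $z^t$. By (2), $I(S)$ is at most the left side of (4).

By Lemma 4, $w$ is the net outflow of a flow whose graph $G$ has $\tilde O(s)$ edges and satisfies $G\le\tilde O(1)I$. Decompose this flow into cycles and $\tilde O(s)$ paths, each path leading from a player with $w_i>0$ to a player with $w_j<0$. Dynamic trees [27] give the endpoints and values of the paths in time $\tilde O(s)$.

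For each path from $X$ to $Y$, put into $M$ an edge between its endpoints, weighted by its value. A cut separating the endpoints also cuts the path, so $M\le G$.

The paths starting in $X$ carry $\sum_{i\in X}\max(0,w_i)$ units. The paths ending outside $Y$ carry $-\sum_{i\in X\cup F}\min(0,w_i)$ units. Hence $M(X)\ge w(X)+\sum_{i\in F}\min(0,w_i)$, and (4) completes the proof. ∎

## 4 A small relaxation of the core

We first find a graph that approximates $I$ up to a factor $\tilde O(1)$ and a small additive error. We then remove the additive error by merging players. Throughout this section, $s^{-O(1)}\le\theta\le1$.

### 4.1 An upper graph and a lower graph

Given points $y_i\in\mathbb R^d$ for $i\in N$, the *energy* of a graph is $\mathcal E(G)=\sum_{\{i,j\}}G_{ij}|y_i-y_j|^2$.

**Lemma 6.** *Given points $y_i\in\mathbb R^d$, not all zero, with $d=O(\log s)$, in time $\tilde O(s\theta^{-2})$ one can compute graphs $U$ and $M$ such that*

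1. *$I\le U$, and $U(\{i\})\le\tilde O(1)\,\pi_i$ for all $i$;*
2. *$M\le\tilde O(1)\,I$;*
3. *$\mathcal E(U)\le\mathcal E(M)+\theta\sum_i\pi_i|y_i|^2$.*

*The graph $M$ has $\tilde O(s)$ edges. The graph $U$ is given implicitly, and $L(U)$ can be applied to a vector in time $\tilde O(n)$.*

*Proof.* Scale the points so that $\sum_i\pi_i|y_i|^2=\pi(N)$. Then $|y_i|^2\le\pi(N)$ for all $i$. Let $\delta\le1/2$ be chosen below, put $u_j=2^j\delta$, and let $\ell$ be the least index with $u_\ell^2\ge\pi(N)$.

**The cuts.** Take a scale $1\le j\le\ell$, a coordinate $a\le d$ and a shift $r\in\{0,\dots,7\}$. Remove from the real line the open intervals of radius $u_j/4$ around the points of $(r+\frac12+8\mathbb Z)u_j$. Color the remaining intervals alternately with two colors.

Let $X$ and $Y$ be the players whose $a$-th coordinate has the first and the second color, and let $F$ be the rest. Apply Lemma 5. In total we get a list of $8d\ell$ cuts $S$, each with a graph $M_S$ and a length $u_S=u_j$.

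Every edge of $M_S$ has length at least $u_S/2$. Every player in $F$ has $|y_i|\ge u_S/4$, so $u_S^2\pi(F)\le16\pi(N)$. Therefore
$$u_S^2I(S)\le4\,\mathcal E(M_S)+16\,\delta\,\pi(N).\tag{5}$$

**The partitions.** For $1\le j\le\ell+1$, let $\mathcal P_j$ be generated by the cuts of scale at least $j$. Thus $\mathcal P_{\ell+1}=\{N\}$. Let $\mathcal P_0$ consist of the singletons.

Suppose two players differ in some coordinate by an amount in $[2u_j,4u_j]$, where $1\le j\le\ell$. Between the two values lies a point of $(\frac12+\mathbb Z)u_j$ at distance at least $u_j/2$ from both. For the corresponding shift the players get different colors, so a cut of scale $j$ separates them.

All coordinate differences are at most $2u_\ell$. It follows that, for $j\ge1$, coordinates within a part of $\mathcal P_j$ differ by less than $2u_j$. So such a part has squared diameter at most $4du_j^2$.

**The upper graph.** For $0\le j\le\ell$ and $A\in\mathcal P_j$, let $A'$ be the part of $\mathcal P_{j+1}$ containing $A$. For each $(i,i')\in A\times A'$ with $i\ne i'$, add to $U$ an edge of weight
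$$I(A)\,\frac{\pi_i}{\pi(A)}\,\frac{\pi_{i'}}{\pi(A')}.$$
Since $I(A)\le\pi(A)$, each $j$ adds at most $2\pi_i$ to the degree of $i$. For fixed $j$ and $A'$ these weights come from a matrix of rank one. Hence $L(U)$ can be applied in time $O(n\ell)$.

For any coalition $T$, put $\mu_A=\pi(T\cap A)/\pi(A)$. Then
$$1_T=\mu_N1_N+\sum_{j=0}^{\ell}\sum_{A\in\mathcal P_j}(\mu_A-\mu_{A'})1_A .$$
The triangle inequality for the seminorm (2) gives
$$I(T)\le\sum_{j,A}I(A)\,|\mu_A-\mu_{A'}|\le\sum_{j,A}I(A)\bigl(\mu_A(1-\mu_{A'})+\mu_{A'}(1-\mu_A)\bigr)=U(T).$$
This proves property 1.

**The lower graph.** By the diameter bound and Lemma 2,
$$\mathcal E(U)\le\sum_{j=0}^{\ell}16du_j^2\sum_{A\in\mathcal P_j}I(A)\le16d\delta^2\pi(N)+64dk^2\sum_Su_S^2I(S).$$
Put $M=256dk^2\sum_SM_S$. By (5),
$$\mathcal E(U)\le\mathcal E(M)+O(d^2k^2\ell\delta)\,\pi(N).$$
Choose $\delta=\theta/(k\log s)^{O(1)}$ small enough for property 3. Then $\ell=O(\log s)$, and Lemma 5 gives property 2 and the running time. ∎

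### 4.2 A graph with small additive error

**Lemma 7.** *In time $\tilde O(s\,\theta^{-O(1)})$ one can compute, with high probability, a graph $G$ with $\tilde O(s\theta^{-2})$ edges such that*
$$G\le\tilde O(1)\,I\qquad\text{and}\qquad I(S)\le G(S)+\theta\,\pi(S)\quad\text{for all }S .$$
*After a common scaling, its weights are integers at most $s^{O(1)}$.*

*Proof.* Players with $\pi_i=0$ are removed and become isolated vertices of $G$. It suffices to prove the statement with $7\theta$ in place of $\theta$.

Let $\Pi=\operatorname{diag}(\pi)$. In round $t$ we apply Lemma 6 to points chosen below, obtain $U_t$ and $M_t$, and put
$$W_t=\Pi^{-1/2}\bigl(L(U_t)-4L(M_t)\bigr)\Pi^{-1/2}.$$
Both graphs have degrees at most $\tilde O(1)\pi_i$. So the operator norm of $W_t$ is at most a number $\rho=\tilde O(1)$, with $\rho\ge1$, that is known in advance. Set
$$\eta=\theta/\rho^2,\qquad\tau=\Bigl\lceil\frac{\log s}{\eta\theta}\Bigr\rceil,\qquad\Sigma_t=\eta\sum_{r<t}W_r ,$$
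and run $\tau$ rounds.

The ideal points in round $t$ are $\tilde y_i=e^{\Sigma_t/2}\Pi^{-1/2}1_{\{i\}}$. They satisfy $\sum_i\pi_i|\tilde y_i|^2=\operatorname{tr}e^{\Sigma_t}$. We approximate them as in [1].

The matrix $\Sigma_t$ has operator norm $\tilde O(1/\theta)$. Hence a Taylor polynomial $Q$ of degree $\tilde O(1/\theta)$ approximates $e^{x/2}$ on its spectrum with relative error at most $1/100$. Take a fresh Johnson–Lindenstrauss matrix $\Gamma$ with $O(\log s)$ rows, and put
$$y_i=\Gamma\,Q(\Sigma_t)\,\Pi^{-1/2}1_{\{i\}}.$$
With high probability, all squared norms and squared distances of the $y_i$ are within a factor $2$ of those of the $\tilde y_i$. Computing them means applying $Q(\Sigma_t)$ to the rows of $\Gamma$, which takes time $\tilde O(s\,\theta^{-O(1)})$.

We use the points $y_i$ in Lemma 6. Property 3 gives
$$\operatorname{tr}(e^{\Sigma_t}W_t)\le2\,\mathcal E(U_t)-2\,\mathcal E(M_t)\le2\theta\sum_i\pi_i|y_i|^2\le4\theta\operatorname{tr}e^{\Sigma_t}.$$
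Since $\eta\rho\le1$, we have $e^{\eta W_t}\preceq(1+\eta^2\rho^2)\mathrm{Id}+\eta W_t$. The Golden–Thompson inequality then yields
$$\operatorname{tr}e^{\Sigma_{t+1}}\le\operatorname{tr}\bigl(e^{\Sigma_t}e^{\eta W_t}\bigr)\le(1+5\eta\theta)\operatorname{tr}e^{\Sigma_t}.$$
So the largest eigenvalue of $\frac1\tau\sum_tW_t$ is at most $5\theta+\frac{\log n}{\eta\tau}\le6\theta$. Evaluating at the vector $\Pi^{1/2}1_S$ gives
$$I(S)\le\frac1\tau\sum_tU_t(S)\le\frac4\tau\sum_tM_t(S)+6\theta\,\pi(S).$$

Let $G$ be $\frac4\tau\sum_tM_t$, with parallel edges merged and weights rounded down to multiples of $\theta/n$. Rounding lowers $G(S)$ by at most $\theta|S|\le\theta\pi(S)$. ∎

### 4.3 Merging players

**Lemma 8.** *In time $s\Lambda^{O(1)}$ one can compute, with high probability, a partition $\mathcal P$ and a laminar family $\mathcal L_0$ of depth $\tilde O(1)$, each of whose sets lies in one part, such that*

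1. *$\sum_{B\in\mathcal P}I(B)\le\pi(N)/\Lambda$;*
2. *if $w(B)=0$ for all $B\in\mathcal P$ and $|w(A)|\le I(A)$ for all $A\in\mathcal L_0$, then $w\in\gamma D$, where $\gamma=\tilde O(1)$.*

*Proof.* Take $G$ from Lemma 7. Apply Theorem 1 to it, with $s\theta^{-2}$ in place of $s$, to get $\mathcal T$. Let $h=\tilde O(1)$ be the bound on its depth, and choose $\theta=1/(2h\Lambda)$.

View $\mathcal T$ as a tree with root $N$. Define loads from the leaves upwards by
$$\mu(\{i\})=\theta\pi_i,\qquad\mu(A)=\sum_{B\text{ child of }A}\min\bigl(G(B),\mu(B)\bigr).$$
Clearly $\mu(A)\le\theta\pi(A)$. Call $A$ *light* if $G(A)\le\mu(A)$, and *heavy* otherwise. The root is light.

Let $B_1,\dots,B_r$ be the maximal light proper descendants of $A$, and put $A^\circ=A\setminus(B_1\cup\dots\cup B_r)$. By induction, $\mu(A)=\theta\pi(A^\circ)+\sum_jG(B_j)$. Also $G(A^\circ)\le G(A)+\sum_jG(B_j)$. Thus Lemma 7 gives
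$$I(A^\circ)\le G(A)+\mu(A).\tag{6}$$

Let $\mathcal P$ consist of the nonempty sets $A^\circ$ with $A$ light. This is a partition: it groups players by the smallest light set containing them. By (6), its total synergy is at most $2\sum_A\mu(A)\le2h\theta\pi(N)$. This proves property 1.

Let $\mathcal L_0$ consist of the nonempty sets $A^\circ$ with $A$ heavy. For such $A$ we have $A^\circ=A\cap B^\circ$, where $B$ is the nearest light ancestor of $A$. So $\mathcal L_0$ is laminar, has depth at most $h$, and each of its sets lies in one part.

Take $w$ as in property 2. A light set $A$ is a union of parts, so $w(A)=0$. For a heavy set, (6) gives
$$|w(A)|=|w(A^\circ)|\le I(A^\circ)\le2G(A).$$
By Theorem 1 and Lemma 7, $|w(S)|\le\tilde O(1)G(S)\le\tilde O(1)I(S)$ for all $S$. ∎

For a family $\mathcal L$ of coalitions, put
$$D_{\mathcal L}=\{w:w(N)=0,\ |w(A)|\le I(A)\text{ for all }A\in\mathcal L\}\supseteq D .$$

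**Theorem 9.** *Under the standing assumptions, in time $s\Lambda^{O(1)}$ one can compute a laminar family $\mathcal L$ of depth $\tilde O(1)$ such that, with high probability, $D_{\mathcal L}\subseteq\alpha D$ with $\alpha=\Lambda^{O(1)}$.*

*Proof.* If $\pi(N)=0$, take the singletons. Then $D_{\mathcal L}=\{0\}$, and $\alpha=0$ works.

Otherwise apply Lemma 8 and merge each part of $\mathcal P$ into one player. The merged game $v'$ is convex and $k$-additive. Its coefficients arise by adding up coefficients of $v$, so it satisfies the standing assumptions with the same $s$ and the same coefficient bound.

Let $D'=C(v')-C(v')$. Every marginal vector of $v'$ is obtained by summing a marginal vector of $v$ over the parts: use an order that keeps each part consecutive. Hence every vector in $D'$ is obtained in this way from a vector in $D$.

Recursively find a family $\mathcal L'$ for $v'$ with factor $\alpha'$. Regard its sets as coalitions in $N$, and put $\mathcal L=\mathcal L_0\cup\mathcal L'$. This family is laminar.

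Let $w\in D_{\mathcal L}$. Its vector of sums over the parts lies in $\alpha'D'$. So some $w'\in\alpha'D$ has $w'(B)=w(B)$ for all $B\in\mathcal P$. The vector $(w-w')/(1+\alpha')$ satisfies the hypothesis of property 2 in Lemma 8. Consequently $w\in\alpha D$, where
$$1+\alpha=(1+\gamma)(1+\alpha').$$

The integer $\pi(N)$ is initially $s^{O(1)}$, and it drops by a factor of at least $\Lambda$ at each merge. So there are $O(\log s/\log\Lambda)$ merges. This gives the depth and the running time, and
$$\log(1+\alpha)=O\Bigl(\frac{\log s\cdot\log(k\log s)}{\log\Lambda}\Bigr)=O(\log\Lambda).\qquad∎$$

Each set $K$ with $|K|\le k$ meets only $\tilde O(1)$ sets of $\mathcal L$. Thus all values $v(A)$ and $I(A)$ for $A\in\mathcal L$ can be computed in time $\tilde O(s)$.

Suppose that $x(N)=v(N)$ and that $x$ satisfies the core inequalities for the sets of $\mathcal L$ and their complements. There are fewer than $4n$ of these. Then $x-y\in D_{\mathcal L}$ for every core allocation $y$. In particular $x(S)\ge v(S)-\alpha I(S)$ for all $S$, which is result (3).

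## 5 Separation and minimization

In this section $\mathcal L$ and $\alpha$ are as in Theorem 9. No further randomness is used.

### 5.1 Separation

**Theorem 10.** *Under the standing assumptions, given $x$ with $x(N)=v(N)$, in time $s\Lambda^{O(1)}\varepsilon^{-2}$ one can find, with high probability, one of the following:*

- *a coalition $S$ with $x(S)<v(S)$;*
- *an average $y$ of $\Lambda^{O(1)}\varepsilon^{-2}$ marginal vectors with $|x(S)-y(S)|\le\varepsilon I(S)$ for all $S$.*

*Proof.* First test the core inequalities for the sets of $\mathcal L$ and their complements. If one fails, return it. Otherwise $x-y\in D_{\mathcal L}$ for all $y\in C(v)$. In particular, $x(A)=y(A)$ whenever $A\in\mathcal L$ and $I(A)=0$. If this covers all of $\mathcal L$, then $x$ equals every marginal vector and we are done.

Run multiplicative weights with $\delta=\varepsilon/\alpha$. The experts are the vectors $\pm1_A/I(A)$ with $A\in\mathcal L$ and $I(A)>0$.

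In round $t$, let $z^t$ be the mean of the experts under the current distribution. Let $y^t$ be the marginal vector of a decreasing order of $z^t$. If a level set $S_\lambda$ of $z^t$ has $x(S_\lambda)<v(S_\lambda)$, return it. Otherwise
$$\langle z^t,y^t-x\rangle=\int_{\mathbb R}\bigl(v(S_\lambda)-x(S_\lambda)\bigr)\,d\lambda\le0 .$$

Give the expert $e$ the gain $\langle e,y^t-x\rangle\in[-1,1]$. The expected gain is nonpositive in every round. After $O(\delta^{-2}\log s)$ rounds, the average $y$ of the $y^t$ therefore satisfies $y-x\in\delta D_{\mathcal L}\subseteq\varepsilon D$. Each round takes time $\tilde O(s)$. ∎

So few marginal vectors do not suffice without a bound on $k$. The core of the unanimity game on $N$ is a simplex, and approximating its barycenter in this sense requires at least $(1-\varepsilon)n$ vertices.

For fixed $k$, the error has a geometric meaning.

**Lemma 11.** *There is a constant $c_k$, depending only on $k$, such that $I(S)\le c_k(\phi(S)-v(S))$ for all $S$. Hence the second outcome of Theorem 10 implies $x\in\phi+(1+c_k\varepsilon)(C(v)-\phi)$.*

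*Proof.* The polynomial $Q(t,u)=\partial_t\partial_uV(t1_S+u1_{N\setminus S})$ is nonnegative on the unit square, and its integral there is $I(S)$. By (3) with $B=N$ and $B'=S$, its integral over the triangle $u\le t$ is $\phi(S)-v(S)$. The $L_1$-norms on the square and on the triangle are equivalent on the finite-dimensional space of bivariate polynomials of degree at most $k$. This proves the first claim.

For the second, $(x-\phi)(S)\ge v(S)-\phi(S)-\varepsilon I(S)\ge(1+c_k\varepsilon)(v(S)-\phi(S))$ for all $S$. ∎

### 5.2 Minimization

Let $\psi(z)=\sum_i\psi_i(z_i)$. Each $\psi_i$ is either a strictly convex quadratic, or is linear on $[0,1]$ and $+\infty$ elsewhere. Recall the function $g$ from (1).

**Lemma 12.** *Given $\mathcal L$ and $R\ge0$, in time $s\Lambda^{O(1)}\varepsilon^{-2}$ one can find $z$ such that*
$$\psi(z)+g(z)\le\psi(z')+g(z')+\varepsilon R\qquad\text{whenever }\|z'\|\le R .$$

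*Proof.* Add $N$ and the singletons to $\mathcal L$, and write $A'$ for the parent of $A\ne N$. For a vector $a$ indexed by $\mathcal L\setminus\{N\}$, put $z_a=\sum_Aa_A1_A$ and $|a|_I=\sum_AI(A)|a_A|$. Define
$$H(a)=g(z_a)+\min_{p\in\mathbb R^{\mathcal L}}\Bigl(\sum_i\psi_i(p_{\{i\}})+\sum_{A\ne N}I(A)\,|p_{A'}+a_A-p_A|\Bigr).$$
This function is convex, and $|H(a)-H(a')|\le2|a-a'|_I$.

**From $a$ to $z$.** Take a minimizing $p$ and put $z_i=p_{\{i\}}$. Then
$$z-z_a=p_N1_N-\sum_A(p_{A'}+a_A-p_A)1_A .$$
Since $g(z)\le g(z_a)+\|z-z_a\|$, we get $\psi(z)+g(z)\le H(a)$.

**From $z'$ to $a$.** By linear programming duality and Theorem 9,
$$\min\{|a|_I:\ z'-z_a\text{ is constant}\}=\max_{w\in D_{\mathcal L}}\langle w,z'\rangle\le\alpha R .$$
For a minimizing $a$, let $p_N$ be that constant and put $p_A=p_{A'}+a_A$. This shows that $H(a)\le\psi(z')+g(z')$.

It therefore suffices to minimize $H$ over $|a|_I\le\alpha R$ with error $\varepsilon R$. Coordinates with $I(A)=0$ do not affect $H$, so we set them to zero. If no coordinate remains, or if $R=0$, take $a=0$.

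Otherwise use multiplicative weights with the experts $\pm\alpha R\,e_A/I(A)$, where $e_A$ is a unit vector. Let $a^t$ be their mean in round $t$, and let $\zeta^t$ be a subgradient of $H$ at $a^t$. The expert $e$ gains $-\langle\zeta^t,e\rangle/(2\alpha R)\in[-1,1]$. By convexity, the best $a^t$ has error at most $2\delta\alpha R$ after $O(\delta^{-2}\log s)$ rounds. Take $\delta=\varepsilon/(2\alpha)$.

**Evaluating $H$.** One marginal vector gives the value and a subgradient of $g(z_a)$. For the second term we use dynamic programming on the tree, as in [16].

Let $\Phi_A(t)$ be the least cost of the subtree of $A$ when $p_A=t$. Then $\Phi_{\{i\}}=\psi_i$. For other sets, $\Phi_A$ is the sum over the children $B$ of
$$\Psi_B(t)=\min_u\bigl(\Phi_B(u)+I(B)|t+a_B-u|\bigr).$$
The function $\Psi_B$ arises from $\Phi_B$ by clipping its slopes to $[-I(B),I(B)]$ and translating. So $\Phi_A$ is convex with $O(|A|)$ linear or quadratic pieces. As the depth is $\tilde O(1)$, all these functions are computed in time $\tilde O(n)$.

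Minimize $\Phi_N$ and pass down the tree. This gives an optimal $p$ and slopes $\xi_A\in\partial\Psi_A(p_{A'})\subseteq\partial\Phi_A(p_A)$, chosen so that $\xi_N=0$ and the slope of each inner node is the sum of the slopes of its children. These slopes form an optimal dual solution, so $(\xi_A)$ is a subgradient of the second term. ∎

**Theorem 13.** *Under the standing assumptions, let $x\in\mathbb R^N$ be arbitrary and $f(S)=x(S)-v(S)$. In time $s\Lambda^{O(1)}\varepsilon^{-2}$ one can find, with high probability, a coalition $S$ such that*
$$f(S)\le f(T)+\varepsilon I(T)\qquad\text{for all }T\subseteq N .$$

*Proof.* Take $\psi_i(t)=(x_i-\phi_i)t$ on $[0,1]$. By (1), for $z\in[0,1]^N$,
$$\psi(z)+g(z)=\int_0^1f(S_\lambda)\,d\lambda .$$
Apply Lemma 12 with accuracy $\varepsilon/2$, for $R=0$ and for $R=1,2,4,\dots$ up to $2\pi(N)$. Return the best level set of all the vectors found.

Each $I(T)$ is an integer in $[0,\pi(N)]$. So one of these radii satisfies $I(T)\le R\le2I(T)$. For that radius take $z'=1_T$. ∎

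If $f$ is integer-valued and some minimizer has synergy at most a given $\kappa$, then $\varepsilon=1/(\kappa+1)$ yields an exact minimizer.

If $-v$ is symmetric, then $I=-2v$. Large entries of $x$ can force one terminal into $S$ and another out of it. Theorem 13 then gives a $(1+2\varepsilon)$-approximate minimum cut of $-v$ between the terminals.

Lemma 12 also approximates projections onto the core. The projection of the equal division of $v(N)$ is the egalitarian solution of Dutta and Ray [9].

**Corollary 14.** *Under the standing assumptions, let $k$ be fixed and let $x^*$ be the point of $C(v)$ nearest to a given $x$. In time $s^{1+o(1)}\varepsilon^{-2}$ one can find, with high probability, a vector $\hat x$ with $|\hat x-x^*|^2\le\varepsilon|x-\phi|^2$.*

*Proof.* Let $\psi(z)=\frac12|z|^2+\langle x-\phi,z\rangle$. By the optimality condition for the projection, $z^*=x^*-x$ minimizes $\psi+g$.

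Comparing with $z=0$ gives $g(z^*)\le-\psi(z^*)\le\frac12|x-\phi|^2$. By (1), (2) and Lemma 11, $\|z^*\|\le R:=\frac12c_k|x-\phi|^2$.

Apply Lemma 12 with accuracy $\varepsilon/c_k$. Strong convexity gives $|z-z^*|^2\le\varepsilon|x-\phi|^2$. Put $\hat x=x+z$. ∎

## 6 Discussion and open directions

The cones of $k$-additive $l$-monotone games become intractable when $l$ drops from $k-1$ to $k-2$ [13]. For fixed $k$ and polynomially bounded integer coefficients, approximate separation over the core has no such transition. It takes almost-linear time at every order $l\ge2$. Several questions remain.

1. **Exact separation.** Can $\varepsilon^{-2}$ be replaced by a power of $\log(1/\varepsilon)$? For $k=2$ this is the exact maximum flow theorem of [6]. Our relaxation describes the core at the scale of its widths, and gives no finer information near a face.

2. **Large coefficients.** The factor $\alpha$ grows with the number of merges, and hence with the size of the coefficients. Can arbitrary coefficients be handled in time $\tilde O(s\varepsilon^{-2})$?

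3. **Other solution concepts.** Can the least core or the nucleolus of a $k$-additive convex game be approximated in almost-linear time?

## References

1. S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM* 63, 2016.
2. B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *SODA* 2020.
3. K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu. Decomposable submodular function minimization via maximum flow. *ICML* 2021. arXiv:2103.03868.
4. A. Billionnet, M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. *Discrete Appl. Math.* 12, 1985.
5. A. Chen, L. Orecchia, E. Tani. Submodular hypergraph partitioning: metric relaxations and fast algorithms via an improved cut-matching game. arXiv:2301.08920.
6. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS* 2022.
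7. X. Deng, C. H. Papadimitriou. On the complexity of cooperative solution concepts. *Math. Oper. Res.* 19, 1994.
8. N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh. On the approximation of submodular functions. arXiv:1304.4948.
9. B. Dutta, D. Ray. A concept of egalitarianism under participation constraints. *Econometrica* 57, 1989.
10. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
11. Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55, 1997.
12. G. Goranci, H. Räcke, T. Saranurak, Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. *SODA* 2021.
13. M. Grabisch, H. R. Tiwary. Polyhedral methods for cooperative games: small lifts and hard faces. arXiv:2609.24593.
14. J. A. Kelner, Y. T. Lee, L. Orecchia, A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. *SODA* 2014.
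15. R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. *J. ACM* 56, 2009.
16. V. Kolmogorov, T. Pock, M. Rolínek. Total variation on a tree. *SIAM J. Imaging Sci.* 9, 2016.
17. Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS* 2015.
18. J. Li, S. Rao, D. Wang. Congestion-approximators from the bottom up. arXiv:2407.04976.
19. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.
20. G. Owen. Multilinear extensions of games. *Management Sci.* 18, 1972.
21. R. Peng. Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time. *SODA* 2016. arXiv:1411.7631.
22. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC* 2008.
23. H. Räcke, C. Shah, H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. *SODA* 2014.
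24. A. A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, LMS Lecture Note Series 169, 1992.
25. L. S. Shapley. Cores of convex games. *Int. J. Game Theory* 1, 1971.
26. J. Sherman. Nearly maximum flows in nearly linear time. *FOCS* 2013.
27. D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.
28. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML* 2003.
29. S. Živný, D. A. Cohen, P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Appl. Math.* 157, 2009.
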